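\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}

\title{Optimal $k$-Out Graph Sampling for Every $k\ge 2$\\ through Ridge Thinning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{$k$-out sampling}, each of the $n$ nodes of a graph keeps $k$ random incident edges. Holm, King, Thorup, Zamir, and Zwick (2019) proved that for $k\ge c\log n$, only $O(n/k)$ edges of a simple graph join different components of the sample, in expectation. They conjectured that this remains true for smaller $k$, possibly for every $k\ge2$. We prove the conjecture for every $k\geq 2$. Our bound extends to arbitrary edge weights, with $n$ replaced by the sum over the nodes of their heaviest incident weight. It holds even if the sampled edges can be followed in one direction only, and its leading constant is $1+O(1/\sqrt{k})$. The proof uses two ideas from ridge spectral sparsification: adaptive thinning behaves like independent sampling, and a ridge added to the Laplacian makes a global quantity local. We derive consequences for distributed connectivity, minimum cuts, and semi-supervised learning.
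\end{abstract}

\section{Introduction}

One of the cheapest ways to shrink a large graph is to let every node keep $k$ of its edges at random. This scheme, called \emph{$k$-out sampling}, needs no coordination between the nodes and returns at most $kn$ edges. Versions of it are used for \emph{parallel connectivity} \citep{dhulipala2020}, for \emph{minimum cuts} \citep{ghaffari2020}, and, under the name of $k$-neighbors sparsifier, for \emph{Laplacian smoothing} \citep{sadhanala2016}. The sample may be disconnected even when the graph is connected. A natural measure of what was lost is the \emph{residual}, the number of original edges whose endpoints lie in different components of the sample. These are the edges that remain after the sample is contracted.

We review three lines of work: (1) sampling at a uniform rate, (2) $k$-out sampling with logarithmic $k$, and (3) $k$-out sampling with constant $k$.

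\smallskip\noindent
\textit{Uniform sampling.} If every edge is kept with probability $p$, the expected residual is at most $n/p$ \citep{karger1995}. For a graph with $m$ edges and a budget of $kn$ sampled edges, this bound is $m/k$. For dense graphs and constant $k$ it is quadratic in $n$.

\smallskip\noindent
\textit{Logarithmic $k$.} \citet{holm2019} showed that $k$-out sampling does much better. On every simple graph its expected residual is $O(n/k)$, provided that $k\ge c\log n$ for a large enough constant $c$. They observed that this rate cannot be improved, and conjectured that it holds for smaller $k$, possibly down to $k=2$. To the best of our knowledge, the conjecture has remained open for all $k=o(\log n)$.

\smallskip\noindent
\textit{Constant $k$.} The $2$-out sample of the complete graph is connected with high probability \citep{fenner1982}, and \citet{frieze2017} proved connectivity results for graphs of large minimum degree. On a graph of minimum degree $\delta$, the $2$-out sample has $O(n/\delta)$ components with high probability \citep{ghaffari2020}. That result controls the nodes of the contracted graph. Its edges are reduced afterwards by a separate sparsification step.

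\smallskip\noindent
\textbf{Contribution.} We prove that the expected residual is at most $420\,n/k$ for every simple graph and every $k\ge2$, which settles the conjecture. In particular, two random edges per node leave $O(n)$ residual edges. The result goes beyond the conjecture in three ways. It covers weighted graphs, with no dependence on the range of the weights. It needs only \emph{directed} paths in the sample. Finally, the constant tends to $1$ as $k$ grows, which is within a factor $e$ of the best possible.

Our tools come from the ridge spectral sparsification of \citet{calandriello2018}, where $k$-out sampling appears as a heuristic baseline. We explore the sample by a thinning process with the same update rule as their resparsification step, applied to nodes instead of edges. We then add a ridge to the Laplacian, in the analysis only, so that each node pays for a bounded share of the residual.

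\section{Background}

We write $\ind\{\cdot\}$ for the indicator of an event and $\ln$ for the natural logarithm.

\subsection{Graphs and weights}

Let $G$ be an undirected graph without loops on the nodes $V=\{1,\dots,n\}$. The pair $\{u,v\}$ has weight $a_{uv}=a_{vu}\ge0$, and it is an edge if $a_{uv}>0$. For $S,T\subseteq V$ we write $a(u,S)\triangleq\sum_{v\in S}a_{uv}$ and $a(S,T)\triangleq\sum_{u\in S}a(u,T)$, and $G[S]$ is the sub-graph induced by $S$. The degree of $u$ and its heaviest incident weight are
\[
d_u\triangleq a(u,V),\qquad w_u\triangleq\max_{v}a_{uv}.
\]
We set $w(S)\triangleq\sum_{u\in S}w_u$ and $W\triangleq w(V)$. A \emph{simple} graph has all weights in $\{0,1\}$, and then $W\le n$. The Laplacian of $G$ is $\mathbf L$, its second smallest eigenvalue is $\lambda_2$, and $\mathbf D$ is the diagonal matrix of degrees.

\subsection{Sampling on graphs}

\textbf{The $k$-out sample.} Every node $u$ with $d_u>0$ draws $k$ \emph{picks}. Each pick equals $v$ with probability $a_{uv}/d_u$, and all picks are independent. Isolated nodes draw nothing. We view a pick of $u$ that equals $v$ as an arc $u\to v$, and we keep parallel arcs distinct. Forgetting the directions gives an undirected sub-graph $H$ of $G$.

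\smallskip\noindent
\textbf{The residual.} An edge of $G$ is \emph{residual} if its endpoints lie in different components of $H$. We denote by $R$ the total weight of the residual edges.

\smallskip\noindent
\textbf{Other conventions.} In the model of \citet{holm2019}, a node of a simple graph chooses $\min\{k,d_u\}$ \emph{distinct} edges. We can generate that choice by drawing picks until enough distinct ones have appeared, so the resulting graph contains $H$. Adding edges to $H$ cannot increase $R$. Hence our upper bounds on $R$ hold in that model as well. For the same reason, they hold if low-degree nodes keep all their edges, as in the sparsifier of \citet{sadhanala2016}.

\section{The Residual of $k$-Out Sampling}\label{sec:main}

In this section we split the graph into sets that are connected in the sample, and we show that each set has a small expected boundary compared with its expected size. All proofs are in Appendix~\ref{app:main}.

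\subsection{Basins and ridge samples}

\begin{definition}
Given a set of arcs on $V$ and a root $v$, the \emph{basin} of $v$ is the set of nodes that have a directed path to $v$, including $v$ itself.
\end{definition}

A basin is connected once directions are forgotten, and it does not depend on the picks of its root. We first study basins in a regularized version of the sample.

\begin{definition}
For $\gamma>0$, the \emph{$\gamma$-ridge sample} is obtained from the $k$-out sample by discarding every pick independently with probability $\gamma/(1+\gamma)$. We write $\kappa\triangleq k/(1+\gamma)$ for the expected number of picks that a non-isolated node retains.
\end{definition}

Equivalently, every node $u$ gets an extra edge of weight $\gamma d_u$ to a ground node, and picks that go to the ground are lost. This is $k$-out sampling on the graph whose grounded Laplacian is $\mathbf L+\gamma\mathbf D$.

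A basin can be grown from its root. As it grows, the probability $p$ that a given node has no pick in it decreases. When $p$ drops to $p'$, a node that is still outside stays outside with probability $p'/p$. The resparsification step of \citet{calandriello2018} thins edges by this same rule. In both cases the probabilities depend on the entire past, but the reweighted indicators behave in an important respect as if they were independent.

\begin{proposition}[thinning identity]\label{prop:thin}
Let $X$ be the basin of $v$ in the $\gamma$-ridge sample. For $u\ne v$, define
\[
z_u\triangleq\ind\{u\notin X\},\qquad f_u\triangleq\frac{a(u,X)}{d_u},\qquad p_u\triangleq\Big(1-\frac{f_u}{1+\gamma}\Big)^{k},
\]
with $f_u\triangleq0$ if $d_u=0$. Then for all fixed numbers $t_u\in[0,1]$,
\begin{equation}\label{eq:thin}
\E\Big[\prod_{u\neq v}\Big(1-t_u+t_u\frac{z_u}{p_u}\Big)\Big]=1 .
\end{equation}
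\end{proposition}

We apply Eq.\,\ref{eq:thin} to the neighborhood of every node. This shows that as soon as $\kappa>1$, the expected size of a basin is at least proportional to the degree of its root, however irregular the graph is.

\begin{proposition}[ridge basins are large]\label{prop:large}
Let $\gamma>0$ and $\tau\in(0,1)$ be such that $\mu\triangleq\kappa(1-\tau)>1$, and set
\[
s\triangleq\mu-1-\ln\mu>0,\qquad c(k,\gamma,\tau)\triangleq\big(1-e^{-\kappa\tau}\big)\frac{s}{1+s}.
\]
For every graph $G$ and every node $v$, the basin $X$ of $v$ in the $\gamma$-ridge sample satisfies
\[
\E\big[w(X\setminus\{v\})\big]\ \ge\ c(k,\gamma,\tau)\,d_v .
\]
\end{proposition}

\subsection{The algorithm}

\begin{algorithm}[t]
\caption{Peeling a $k$-out sample into basins.}\label{alg:peel}
\begin{algorithmic}[1]
\State Draw the $k$-out sample of $G$ and set $A\gets V$
\While{$A\neq\emptyset$}
\State Let $v$ be the smallest node of $A$
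\State Output the cluster $X\gets\{x\in A: x\text{ has a directed path to }v\}$
\State $A\gets A\setminus X$
\EndWhile
\end{algorithmic}
\end{algorithm}

\textbf{The structure.} Alg.\,\ref{alg:peel} removes one basin at a time from the plain $k$-out sample, without any ridge. Two nodes end up in the same cluster exactly when the smallest node they can reach is the same. Let $\vec R$ be the total weight of the edges of $G$ that join different clusters. Every cluster lies inside a component of $H$, so $R\le\vec R$.

\smallskip\noindent
\textbf{Performance.} Our main result bounds the boundary of a single basin, and from it the whole residual.

\begin{theorem}\label{thm:main}
There are constants $C_k\le420$, with $C_k=1+O(1/\sqrt k)$, such that the following holds for every integer $k\ge2$ and every weighted graph $G$.
\begin{enumerate}
\item[(i)] For every node $v$, the basin $X$ of $v$ in the $k$-out sample satisfies
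\[
\E\big[a(X,V\setminus X)\big]\le\frac{C_k}{k}\,\E\big[w(X\setminus\{v\})\big].
\]
\item[(ii)] $\E[R]\le\E[\vec R\,]\le C_kW/k$. In particular, $\E[R]\le C_kn/k$ when $G$ is simple.
\end{enumerate}
\end{theorem}

\noindent
\textbf{The role of the ridge.} Consider a node $u$ just outside the basin. If we redirect one of its picks into the basin, this pick becomes the only route from $u$ to the root. Counting such redirections shows that $k$ times the expected boundary equals an expected sum of degrees, taken over the nodes that hang on a single pick. We would like to charge each of these degrees to the nodes that hang behind that pick. However, a node may hang behind a long chain of such picks, and it would be charged once for each. In the ridge sample, it gets past $j$ of them with probability at most $(1+\gamma)^{-j}$, so its total charge is a convergent series. Prop.\,\ref{prop:large} shows that enough nodes still remain to pay. The argument needs both $\gamma>0$ and $k/(1+\gamma)>1$, which is possible exactly when $k>1$.

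\smallskip\noindent
\textbf{Discussion.} The closest result is the theorem of \citet{holm2019}. It is the bound on $\E[R]$ in (ii), up to the constant, for simple graphs and $k\ge c\log n$. Our proof takes no union bound over nodes or cuts, which is why no logarithm appears. Some care is unavoidable below the logarithmic range. If each node kept its edges independently, with $k$ kept on average, then for constant $k$ a constant fraction of the nodes of the complete graph would be isolated, and $R$ would be of order $n^2$. The same happens in the ridge sample. We therefore use the ridge only to bound basins from below, and we use the exact number of picks in the redirection step.

Repeated thinning with ratios of probabilities goes back to \citet{kelner2013}, and \citet{kyng2017} analyzed resparsification with martingales. \citet{calandriello2018} combine it with a ridge, and they dominate the dependent ratios $z/p$ by independent variables. Prop.\,\ref{prop:thin} is an exact multilinear form of that principle. Their ridge is $\gamma\mathbf I$ and serves a spectral approximation, while ours is scaled by the degrees and is used combinatorially. The growth of a basin is a cascade in the triggering model of \citet{kempe2003}. The redirection step is in the spirit of Russo's formula \citep{russo1981} and of the backwards analysis of uniform sampling by \citet{chan1998}.

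\section{Downstream Guarantees}\label{sec:down}

We now turn Thm.\,\ref{thm:main} into guarantees for tasks that are solved on the sample. The proofs are in Appendix~\ref{app:down}.

\subsection{Distributed spanning forests}

Consider the following protocol on a simple graph. Every node sends two random incident edges to a coordinator. The coordinator announces the components of the sample, and the nodes then send it all the residual edges.

\begin{corollary}\label{cor:forest}
The edges received by the coordinator always contain a spanning forest of $G$, and their expected number is $O(n)$.
\end{corollary}

With $k=\Theta(\log n)$, as required by the earlier theorem, the first phase alone may send $\Theta(n\log n)$ edges. Constant-round algorithms with linear load were already known by more elaborate methods \citep{jurdzinski2018}. Cor.\,\ref{cor:forest} shows that one round of sampling and contraction already reaches linear size.

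\subsection{Contraction for minimum cuts}

\begin{corollary}\label{cor:cut}
Let $G$ be simple and connected, and fix a minimum cut with at least two nodes on each side. With probability at least $1/512$, contracting the components of the $2$-out sample preserves this cut and leaves $O(n)$ edges, counted with multiplicity.
\end{corollary}

The preservation of the cut is due to \citet{ghaffari2020}. The new part is that the contraction has $O(n)$ edges without any further sparsification.

\subsection{Bounds for other problems}

In semi-supervised learning, the harmonic function solution \citep{zhu2003} computed on $H$ is undetermined on every component without a labeled node. Thm.\,\ref{thm:main} limits the number of such nodes.

\begin{corollary}\label{cor:ssl}
Let $G$ be connected, $n\ge2$, and $k\ge2$. The expected number of nodes outside a largest component of $H$ is at most $2C_kW/(k\lambda_2)$. If the labeled set contains a uniformly random node, drawn independently of $H$, then the same bound holds for the expected number of nodes whose component has no label.
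\end{corollary}

For example, if simple graphs satisfy $\lambda_2\to\infty$, then two picks per node connect all but $o(n)$ nodes in expectation, with no assumption of regularity. Larger values of $k$ can also be traded for confidence or for higher connectivity.

\begin{corollary}\label{cor:split}
Let $j$ be an integer with $1\le j\le k/4$. Then $R=O(jW/k)$ with probability at least $1-4^{-j}$. Moreover, the edges whose endpoints are not joined by $j$ edge-disjoint paths in the undirected multigraph of picks have expected total weight $O(jW/k)$.
\end{corollary}

\section{Tightness}

We compare Thm.\,\ref{thm:main} with two examples.

\smallskip\noindent
\textbf{The range of $k$.} The theorem fails for $k=1$. Take the complete graph and follow the picks from two given nodes. By the birthday bound, with probability bounded away from zero both walks close a cycle within $\sqrt n$ steps and do not meet. Each component of a $1$-out sample has a single cycle, so the two nodes then lie in different components. Thus $\E[R]=\Theta(n^2)$.

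\smallskip\noindent
\textbf{The constant.} Take a tree whose root $v$ has $N$ children, each with $b$ leaves. A child picks the root with probability $q=1-(1-\frac1{b+1})^k$. In that case the child and its leaves belong to the basin $X$ of $v$, and otherwise none of them does. Hence
\[
\E[a(X,V\setminus X)]=N(1-q),\qquad \E[w(X\setminus\{v\})]=Nq(b+1).
\]
The ratio tends to $1/k$ as $b\to\infty$, so the constant in (i) cannot be below $1$, and ours is asymptotically exact. For (ii), take $b=k$, so that $1-q\ge1/e$ and $n=(k+1)N+1$. Every edge of a tree that is not picked is residual, and the root picks at most $k$ edges. Therefore
\[
\E[R]\ \ge\ \frac{n-1}{e(k+1)}-k .
\]
The best constant in (ii) thus lies between $1/e$ and $1$ in the limit of large $k$. We do not determine it, and we have not optimized the value $420$.

\appendix

\section{Proofs for Sec.\,\ref{sec:down}}\label{app:down}

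\begin{proof}[Proof of Cor.\,\ref{cor:forest}]
Every edge of $G$ is either residual or has its endpoints connected in $H$. Hence the received edges have the same components as $G$. There are at most $2n+R$ of them, and $\E[R]\le210n$ by Thm.\,\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Cor.\,\ref{cor:cut}]
We first recall the argument of \citet{ghaffari2020}. Let $g_u$ be the fraction of the edges at $u$ that cross the cut. We have $g_u\le1/2$, since otherwise moving $u$ to the other side would give a smaller cut. We also have $\sum_ug_u\le2$, since the value of the cut is at most the minimum degree. As $1-g\ge4^{-g}$ on $[0,1/2]$, no pick crosses the cut with probability $\prod_u(1-g_u)^2\ge4^{-4}=1/256$. By Thm.\,\ref{thm:main} and Markov's inequality, $R>512\cdot210\,n$ has probability at most $1/512$. Subtracting the two probabilities gives the claim.
\end{proof}

\begin{proof}[Proof of Cor.\,\ref{cor:ssl}]
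Every component $S$ of $H$ satisfies $a(S,V\setminus S)=\mathbf 1_S^{\mathsf T}\mathbf L\mathbf 1_S\ge\lambda_2|S|(1-|S|/n)$. Summing over the components gives
\[
\sum_S|S|\Big(1-\frac{|S|}{n}\Big)\le\frac{2R}{\lambda_2}.
\]
The left-hand side is at least $n-\max_S|S|$. Given $H$, it also equals the expected number of nodes outside the component of a uniformly random node. We conclude by taking expectations and applying Thm.\,\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Cor.\,\ref{cor:split}]
Let $k'\triangleq\lfloor k/(2j)\rfloor$, so that $k'\ge2$ and $k'\ge k/(4j)$. The picks contain $2j$ disjoint and independent $k'$-out samples. Their residuals $R_1,\dots,R_{2j}$ each have expectation at most $420W/k'$. Since $R\le\min_iR_i$, Markov's inequality and independence give $\Prob(R>840W/k')\le2^{-2j}$. An edge whose endpoints are not joined by $j$ edge-disjoint paths is residual in more than $j$ of the $2j$ samples. The total weight of such edges is therefore at most $\frac1j\sum_iR_i$, whose expectation is at most $840W/k'$.
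\end{proof}

\section{Proof of Thm.\,\ref{thm:main}}\label{app:main}

We prove the two propositions on ridge samples, then bound the boundary of one basin, and finally sum over the basins.

\subsection{Proof of Prop.\,\ref{prop:thin} (thinning identity)}

Isolated nodes contribute a factor $1$ to Eq.\,\ref{eq:thin}, so we ignore them. For $u\ne v$ and $T\subseteq V$, the probability that no retained pick of $u$ lies in $T$ is
\[
p_u(T)\triangleq\Big(1-\frac{a(u,T)}{(1+\gamma)d_u}\Big)^k>0 .
\]

\noindent\textbf{The sequential process.} We maintain a set of \emph{discovered} nodes, initially $\{v\}$. For every undiscovered node $u$ we also maintain a set $T_u$ of discovered nodes, initially empty. As long as there are an undiscovered node $u$ and a discovered node $y\notin T_u$, we take the first such pair in a fixed order and test whether some retained pick of $u$ equals $y$. If so, $u$ becomes discovered. If not, we add $y$ to $T_u$.

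The process stops after at most $n^2$ tests. At that point every discovered node has a path to $v$, and no undiscovered node has an arc to a discovered one. Hence the discovered set is $X$, and $T_u=X$ for all $u\notin X$.

\smallskip\noindent\textbf{The martingale.} Let $M_u\triangleq1/p_u(T_u)$ while $u$ is undiscovered, and $M_u\triangleq0$ afterwards. Initially $M_u=1$, and at the end $M_u=z_u/p_u$.

A given history of tests and answers is an intersection of events, each of which concerns the picks of a single node. For an undiscovered node $u$, the events concerning $u$ say exactly that its retained picks avoid $T_u$. Since different nodes pick independently, the next test $(u,y)$ has a negative answer with conditional probability $p_u(T_u\cup\{y\})/p_u(T_u)$. The conditional expectation of $M_u$ after the test is therefore
\[
\frac{p_u(T_u\cup\{y\})}{p_u(T_u)}\cdot\frac1{p_u(T_u\cup\{y\})}=\frac1{p_u(T_u)},
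\]
which is its value before the test. The test changes no $M_{u'}$ with $u'\ne u$. The product $\prod_{u\ne v}(1-t_u+t_uM_u)$ is affine in each $M_u$, so it is a martingale with initial value $1$. The number of tests is bounded, and hence its final value has expectation $1$. \qed

\subsection{Proof of Prop.\,\ref{prop:large} (size of a ridge basin)}

We use the notation of Prop.\,\ref{prop:thin}. Since $1-r\le e^{-r}$, we have
\begin{equation}\label{eq:p}
1/p_u\ge e^{\kappa f_u}.
\end{equation}
Call a node $x\ne v$ \emph{quiet} if $x\notin X$ and $f_x<\tau$, and let $h_x\triangleq\ind\{x\text{ is quiet}\}$. Define
\[
\Gamma\triangleq\sum_{x\ne v}w_x\,\Prob(h_x=0),\qquad
B\triangleq\E\Big[\sum_{x\ne v}h_x\,a(x,X)\Big].
\]

\noindent\textbf{Step 1 (nodes that are not quiet).} Fix $x\ne v$. Eq.\,\ref{eq:thin} with $t_x=1$ and all other $t_u=0$ gives $\E[z_x/p_x]=1$. Subtracting $\E[z_x]$ and using Eq.\,\ref{eq:p},
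\[
\Prob(x\in X)=\E\big[z_x(1/p_x-1)\big]\ge(e^{\kappa\tau}-1)\,\Prob(x\notin X,\ f_x\ge\tau).
\]
Thus $\Prob(h_x=0)=\Prob(x\in X)+\Prob(x\notin X,\ f_x\ge\tau)\le\Prob(x\in X)/(1-e^{-\kappa\tau})$. Multiplying by $w_x$ and summing,
\begin{equation}\label{eq:gamma}
\E\big[w(X\setminus\{v\})\big]\ge(1-e^{-\kappa\tau})\,\Gamma .
\end{equation}

\noindent\textbf{Step 2 (one neighborhood).} Let $t\triangleq1-1/\mu\in(0,1)$ and fix a non-isolated node $x\ne v$. Let $\Pi_x$ be the product in Eq.\,\ref{eq:thin} for the choice $t_u\triangleq t\,a_{xu}/w_x\in[0,t]$. Then $\Pi_x>0$ and $\E[\Pi_x]=1$. We bound its factors using the concavity of the logarithm. For $u\notin X$, by Eq.\,\ref{eq:p},
\[
\ln\big(1-t_u+t_u/p_u\big)\ge t_u\ln(1/p_u)\ge t_u\kappa f_u .
\]
For $u\in X\setminus\{v\}$, since $a_{xu}/w_x\in[0,1]$,
\[
\ln(1-t_u)\ge\frac{a_{xu}}{w_x}\ln(1-t)=-\frac{a_{xu}}{w_x}\ln\mu .
\]
Adding these bounds and using $a(x,X\setminus\{v\})\le a(x,X)$, we obtain
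\[
w_x\ln\Pi_x\ \ge\ t\kappa\sum_{u\notin X}a_{xu}f_u-a(x,X)\ln\mu .
\]
On the other hand, $h_x\ln\Pi_x\le h_x(\Pi_x-1)\le\Pi_x-h_x$ holds for every outcome, so $\E[h_x\ln\Pi_x]\le\Prob(h_x=0)$. We multiply the last display by $h_x$, take expectations, and sum over $x$. Isolated nodes contribute zero to every term. This gives
\begin{equation}\label{eq:local}
t\kappa\,\E\Big[\sum_{x\ne v}h_x\sum_{u\notin X}a_{xu}f_u\Big]-B\ln\mu\ \le\ \Gamma .
\end{equation}

\noindent\textbf{Step 3 (symmetry of the weights).} For every outcome,
\[
\sum_{x\text{ quiet}}\ \sum_{u\notin X}a_{xu}(f_u-f_x)\ \ge\ 0 .
\]
Indeed, the terms in which $u$ is also quiet cancel in pairs because $a_{xu}=a_{ux}$, and every other term has $f_u\ge\tau>f_x$. Moreover, a quiet node $x$ satisfies
\[
\sum_{u\notin X}a_{xu}f_x=d_x(1-f_x)f_x=(1-f_x)\,a(x,X)\ge(1-\tau)\,a(x,X).
\]
The expectation in Eq.\,\ref{eq:local} is therefore at least $(1-\tau)B$. Since $t\kappa(1-\tau)=t\mu=\mu-1$, Eq.\,\ref{eq:local} yields
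\begin{equation}\label{eq:B}
sB\le\Gamma .
\end{equation}

\noindent\textbf{Step 4 (the edges of the root).} For $x\ne v$ we have $a_{xv}\le a(x,X)$, because $v\in X$, and also $a_{xv}\le w_x$. Hence $a_{xv}\le h_x\,a(x,X)+(1-h_x)w_x$. Summing over $x$, taking expectations, and using Eq.\,\ref{eq:B},
\[
d_v\le B+\Gamma\le\frac{1+s}{s}\,\Gamma .
\]
Together with Eq.\,\ref{eq:gamma}, this proves the proposition. \qed

\subsection{Bounding the boundary of one basin}

We return to the plain $k$-out sample and fix a root $v$ with basin $X$. For $U\subseteq V\setminus\{v\}$, let $X^U$ be the basin of $v$ after all picks of the nodes in $U$ are deleted. Then $X^\emptyset=X$ and $X^U\cap U=\emptyset$. The next lemma says that what lies outside a basin is again a $k$-out sample.

\begin{lemma}\label{lem:restrict}
Let $S$ be such that $\Prob(X^U=S)>0$, and let $A\triangleq V\setminus S$. Conditionally on $X^U=S$ and on the picks of the nodes in $U$, the picks of the nodes in $A\setminus U$ have the same joint law as in the $k$-out sample of $G[A]$.
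\end{lemma}

\begin{proof}
The event $X^U=S$ holds if and only if (a) every node of $S$ has a directed path to $v$ inside $S$, and (b) no node of $A\setminus U$ has a pick in $S$. Condition (a) involves only the picks of nodes in $S$. Condition (b) restricts each pick of each node $x\in A\setminus U$ separately. These picks thus remain independent, and each equals $y\in A$ with probability $a_{xy}/a(x,A)$. If $a(x,A)=0$, then $x$ is isolated in $G$, since (b) has positive probability, and it has no picks in either sample.
\end{proof}

Fix $\gamma$ and $\tau$ as in Prop.\,\ref{prop:large} and write $c\triangleq c(k,\gamma,\tau)$. Below, $u$ ranges over the non-isolated nodes other than $v$. We write $X^u$ for $X^{\{u\}}$ and define
\[
A_u\triangleq V\setminus X^u,\qquad \delta_u\triangleq a(u,A_u).
\]
Thus $u\in A_u$, and $\delta_u$ is the degree of $u$ in $G[A_u]$. Neither $A_u$ nor $\delta_u$ depends on the picks of $u$. Every arc from $A_u$ to $X^u$ is a pick of $u$. We call $u$ \emph{critical} if exactly one of its $k$ picks lies in $X^u$. This \emph{critical pick} is then the only arc from $A_u$ to $X^u$.

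\smallskip\noindent\textbf{Step 1 (redirecting one pick).} If some pick of $u$ lies in $X^u$, then $u\in X$. Otherwise no arc enters $X^u$, so $X=X^u$ and $u\notin X$. Conditioning on the picks of all the other nodes, we get
\begin{align*}
\E\big[\ind\{u\notin X\}\,a(u,X)\big]&=\E\Big[(d_u-\delta_u)\Big(\frac{\delta_u}{d_u}\Big)^{k}\Big],\\
\E\big[\ind\{u\text{ critical}\}\,\delta_u\big]&=\E\Big[k\,\frac{d_u-\delta_u}{d_u}\Big(\frac{\delta_u}{d_u}\Big)^{k-1}\delta_u\Big].
\end{align*}
The second quantity is $k$ times the first. Summing over $u$,
\begin{equation}\label{eq:switch}
k\,\E\big[a(X,V\setminus X)\big]=\E\Big[\sum_{u\text{ critical}}\delta_u\Big].
\end{equation}

\noindent\textbf{Step 2 (adding the ridge).} Using fresh randomness, mark every pick independently as \emph{retained} with probability $1/(1+\gamma)$. The sets $X$, $X^u$, $A_u$ and the critical nodes are still defined from all the picks. Let $Z_u$ be the set of nodes of $A_u\setminus\{u\}$ that have a path of retained picks to $u$ inside $A_u$.

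Condition on $X^u$ and on the picks of $u$. This determines $\delta_u$ and whether $u$ is critical. By Lem.\,\ref{lem:restrict}, and because a basin does not depend on the picks of its root, $Z_u\cup\{u\}$ is then distributed as the basin of $u$ in the $\gamma$-ridge sample of $G[A_u]$. The heaviest incident weights in $G$ are at least those in $G[A_u]$. By Prop.\,\ref{prop:large}, the conditional expectation of $w(Z_u)$ is therefore at least $c\,\delta_u$. Hence
\begin{equation}\label{eq:charge}
c\,\E\Big[\sum_{u\text{ critical}}\delta_u\Big]\le\E\Big[\sum_{u\text{ critical}}w(Z_u)\Big].
\end{equation}

\noindent\textbf{Step 3 (bounded overlap).} Now condition on all the picks, so that only the marks are random, and fix a node $x$. Let $K_x$ be the set of critical nodes $u$ such that $x\in A_u$ and $x$ has a directed path to $u$. A critical node $u$ can have $x\in Z_u$ only if $u\in K_x$.

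Suppose that $K_x$ is not empty. Critical nodes lie in $X$, and $v$ lies in no $A_u$, so $x\in X\setminus\{v\}$. Fix a directed path $P$ from $x$ to $v$ without repeated nodes. For each $u\in K_x$, the path $P$ starts in $A_u$ and ends in $X^u$, so it uses the critical pick of $u$. List the nodes of $K_x$ as $u_1,\dots,u_r$ in the order in which $P$ visits them.

For $i<j$, the part of $P$ from $u_j$ to $v$ avoids $u_i$, which shows that $u_j\in X^{u_i}$. Since $x\in A_{u_i}$, \emph{every} directed path from $x$ to $u_j$ uses the critical pick of $u_i$. Thus $x\in Z_{u_j}$ requires that the $j-1$ distinct critical picks of $u_1,\dots,u_{j-1}$ are all retained. The expected number of critical nodes $u$ with $x\in Z_u$ is therefore at most
\[
\sum_{j\ge1}(1+\gamma)^{-(j-1)}=\frac{1+\gamma}{\gamma},
\]
and it is zero unless $x\in X\setminus\{v\}$. We multiply by $w_x$, sum over $x$, and average over the picks to get
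\begin{equation}\label{eq:overlap}
\E\Big[\sum_{u\text{ critical}}w(Z_u)\Big]\le\frac{1+\gamma}{\gamma}\,\E\big[w(X\setminus\{v\})\big].
\end{equation}

\noindent\textbf{Step 4 (choice of the ridge).} Eqs.\,\ref{eq:switch}, \ref{eq:charge}, and \ref{eq:overlap} prove (i) with
\[
C_k\triangleq\inf_{\gamma,\tau}\ \frac{1+\gamma}{\gamma}\cdot\frac{1}{1-e^{-\kappa\tau}}\cdot\Big(1+\frac1s\Big),
\]
where the infimum is over the pairs $(\gamma,\tau)$ allowed in Prop.\,\ref{prop:large}.

For any $k\ge2$, take $\gamma=4k/7-1\ge1/7$ and $\tau=1/7$. Then $\kappa=7/4$, $\kappa\tau=1/4$, $\mu=3/2$, and $s=\frac12-\ln\frac32>0.09453$. The three factors are at most $8$, $4.53$, and $11.58$, so $C_k\le420$.

For $k\ge5$ we may instead take $\gamma=\sqrt k-1$ and $\tau=1/2$. Then $\kappa=\sqrt k$ and $\mu=\kappa\tau=\sqrt k/2>1$. Each of the three factors is $1+O(1/\sqrt k)$, and so is $C_k$.

\subsection{Summing over the basins}

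We prove $\E[\vec R\,]\le C_kW/k$ by induction on the number of nodes. The claim is trivial for a graph without nodes. Otherwise, let $X$ be the first cluster output by Alg.\,\ref{alg:peel}, which is the basin of the smallest node, and let $A\triangleq V\setminus X$. No arc leaves $A$, so the remaining iterations are a run of Alg.\,\ref{alg:peel} on the picks of the nodes in $A$. By Lem.\,\ref{lem:restrict} with $U=\emptyset$, conditionally on $X$ these picks form a $k$-out sample of $G[A]$.

An edge between two clusters either leaves $X$ or joins two clusters of $G[A]$. The heaviest incident weights in $G[A]$ are at most those in $G$. By (i) and the induction hypothesis,
\[
\E[\vec R\,]\ \le\ \E\big[a(X,A)\big]+\frac{C_k}{k}\,\E\big[w(A)\big]\ \le\ \frac{C_k}{k}\,\E\big[w(X)+w(A)\big]\ =\ \frac{C_kW}{k}.
\]
Since $R\le\vec R$, this proves (ii) and completes the proof of Thm.\,\ref{thm:main}. \qed

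\end{document}
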